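# PoolDetect: A log\* Law for Learning Witness Functions in LLM Text Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Logits-based detectors of text generated by a large language model (LLM) can be strengthened by learning a witness function from human passages. We determine how many passages this requires in the white-box setting. Our benchmark is the best witness test, with a floor on its variance, that meets the target false negative rate with a fixed slack. For every bounded witness class of pseudo-dimension $d$, we give a randomized detector that meets the target at every passage length $L$. After $n$ passages, its expected true negative rate is within $O(d\log^* L/n)$ of the benchmark, where $\log^*$ is the iterated logarithm. This holds for every LLM and every human distribution.

The rate is minimax optimal when $L$ is large and $d\le 2^{L/8}$. For step-function witnesses and a worst-case LLM, every detector loses order $\min\{1,d\log^*L/n\}$, and every rule that learns and thresholds a single witness loses order $\min\{1,d\log L/n\}$. For binary witness classes supported on a fixed window of log-probabilities, we prove a trichotomy: the sample complexity is bounded, of order $\log^*L$, or exponential in $L$. The main tool is a new uniform law of large numbers for independent martingales.

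## 1 Introduction

Text produced by LLMs is now hard to tell from human writing, and a wrong attribution in either direction can be costly. A useful detector needs error guarantees that survive the strong dependence between the tokens of a passage.

Logits-based detectors score a passage through the log-probabilities that an LLM assigns to its tokens (Gehrmann et al., 2019; Mitchell et al., 2023; Bao et al., 2024). AdaDetectGPT (Zhou et al., 2025) first transforms these log-probabilities by a *witness function*, learned from human passages. Its learning guarantee covers a fixed linear class, under eigenvalue and margin conditions. This leaves a basic question open: how many human passages does a general witness class require, and how does the answer depend on their length $L$?

The two standard tools do not settle it. Treating each passage as one observation leads to the VC dimension of the induced tests, which can be of order $d\log L$. Treating the tokens as one long martingale leads to sequential dimensions, which are infinite even for the threshold witnesses in the motivating example of Zhou et al. (2025).

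**Our contribution.** We show that the answer is $d\log^*L$. All statements concern the white-box setting and the benchmark of Section 2, which has a fixed slack and a fixed variance floor.

- For any bounded class of pseudo-dimension $d$, our detector PoolDetect controls the false negative rate (FNR) without approximation. Its true negative rate (TNR) is within $O(d\log^*L/n)$ of the benchmark. On an arbitrary stream of human passages, its expected number of excess false accusations is $O(d\log^*L)$ in total (Theorem 2).
- For step-function witnesses, large $L$, $d\le2^{L/8}$ and a worst-case LLM, no detector improves on this rate (Theorem 3). Under the same conditions, learning a single witness and thresholding it requires order $d\log L$ passages (Theorem 4).
- For binary classes supported on a window of log-probabilities, the VC and Littlestone dimensions decide among three possible growth rates in $L$ (Corollary 6).

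The upper bound rests on Theorem 1. Within one passage, the martingale statistic can depend very irregularly on the witness. The proof shows that, across independent passages, this irregularity affects only $O(d\log^*L)$ of them, even when the witness is chosen after seeing them all.

### 1.1 Related works

Our analysis touches three lines of work.

**Statistics-based detection.** The closest work is Zhou et al. (2025). It introduces the witness statistic, calibrates it by the martingale central limit theorem, and bounds the TNR regret for a linear class by $O(d^\gamma/\sqrt n)$, with $\gamma$ determined by an eigenvalue condition. Zhou et al. (2026) let the witness depend on the whole context. Our upper bound covers such witnesses when their class is bounded and has finite pseudo-dimension. Chakraborty et al. (2024) study the amount of test text needed for detection, whereas we study the amount of training text.

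**Uniform laws for dependent data.** Uniform convergence along a single adaptive sequence is governed by sequential complexities (Rakhlin et al., 2015), and for binary classes by the Littlestone dimension (Alon et al., 2021). Binary search defeats it for thresholds (Ben-Eliezer and Yogev, 2020). Our lower bound nests such searches across passages that cannot communicate, and our Lemma 3 adapts the fractional covers of Alon et al. (2021).

For learning a deterministic next-token generator from full trajectories, Hanneke et al. (2026) remove a logarithmic dependence on length from the bound of Joshi et al. (2025). In our problem the dependence cannot be removed. An iterated logarithm also appears in private learning of thresholds (Bun et al., 2015; Alon et al., 2019), through different arguments.

**Neyman–Pearson and online learning.** Scott and Nowak (2005) analyze Neyman–Pearson classification through uniform convergence under both class distributions. We need it only under the LLM. The device that achieves this is adapted from random-playout algorithms (Rakhlin et al., 2012), perturbation by simulated samples (Haghtalab et al., 2022) and learning by refutation (Kothari and Livni, 2018). We use it as a tool. Our contribution is the $\log^*$ inequality and the lower bounds.

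## 2 Preliminaries

This section fixes the task, the baseline statistic, the benchmark and the dimensions we use.

**Task and settings.** A passage $\boldsymbol X=(X_1,\dots,X_L)$ consists of $L\ge2$ tokens from a finite vocabulary $\mathcal V$. The LLM distribution $q=\prod_tq_t$ is known. The human distribution $p$ is unknown and arbitrary. We write $q(g)$ for the mean of a function $g$ under $q$, and $q(A)$ for the probability of an event $A$.

Given a corpus $\mathcal H$ of $n$ independent passages from $p$, a detector declares $\boldsymbol X$ human with probability $\psi(\boldsymbol X;\mathcal H)$. It has *level* $\alpha$ if its FNR, $q(\psi(\cdot\,;\mathcal H))$, is at most $\alpha$ for every $\mathcal H$. Its TNR is $\mathbb E\,\psi(\boldsymbol X;\mathcal H)$, where $\boldsymbol X\sim p$ is independent of $\mathcal H$.

**Baseline methods.** Let $z_t(v)=\log q_t(v\mid X_{<t})$, and let $\mathcal W$ be a class of witness functions with values in $[0,1]$. Define
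$$
M_w=\sum_{t=1}^L\big[w(z_t(X_t))-\mathbb E_{v\sim q_t}w(z_t(v))\big],\qquad
V_w=\sum_{t=1}^L\operatorname{Var}_{v\sim q_t}w(z_t(v)),
$$
$$
T_w=\frac{M_w}{\sqrt{\max\{V_w,\sigma^2L\}}}.
$$
Under $q$, $M_w$ is a martingale with predictable variance $V_w$. The statistic $T_w$ equals that of AdaDetectGPT whenever $V_w\ge\sigma^2L$, a lower bound that Zhou et al. (2025) assume. Their detector declares a passage human when $T_{\widehat w}\le\Phi^{-1}(\alpha)$, where $\Phi$ is the standard normal distribution function.

**Benchmark.** Fix $\alpha\in(0,1/2]$, a slack $\eta\in(0,\alpha/2]$ and a floor $\sigma\in(0,1]$. Call $(w,c)$ *admissible* if $q(T_w\le c+\eta)\le\alpha-\eta$. Put
$$
\mathrm{TNR}^*(p)=\sup_{(w,c)\text{ admissible}}p(T_w\le c),\qquad
\mathrm{Reg}_n(q)=\inf_\psi\sup_p\big[\mathrm{TNR}^*(p)-\mathrm{TNR}(\psi,p)\big].
$$
The infimum runs over all detectors of level $\alpha$, whether or not they use witnesses.

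**Combinatorial dimensions.** Let $d\ge1$ bound the pseudo-dimension of $\mathcal W$, which is the VC dimension when $\mathcal W$ is binary. For binary classes, let $D\in[1,\infty]$ bound the Littlestone dimension. For other classes, set $D=\infty$. Let $\log^*m$ be the number of times the natural logarithm must be applied to $m$ to reach a value at most one, and put
$$\tau=1+\log^*\min\{L,D\}.$$
The letter $C$ denotes absolute constants.

## 3 PoolDetect

Part (a) smooths the witness tests, and Part (b) combines them into a detector. Part (c) states the uniform law that sets its one tuning parameter. Part (d) gives the guarantees and lower bounds. Proofs are in Appendix A.

**(a) Statistical measure.** Let $c_0=1+1/(\sigma\sqrt\alpha)$. Since $V_w\le L/4$, we have $q(T_w^2)\le1/(4\sigma^2)$. Chebyshev's inequality and the definition of $T_w$ then give three facts, valid for every $w$:

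- **(F1)** The pair $(w,-c_0)$ is admissible.
- **(F2)** If $q(T_w\le c)\le\alpha$, then $c<c_0$.
- **(F3)** If $M_w\le-c_0\sqrt L$, then $T_w\le-c_0$. If $M_w\ge c_0\sqrt L$, then $T_w\ge c_0$.

By (F1) and (F2), only thresholds $|c|\le c_0$ matter for the benchmark. For these, define
$$
g_{w,c}=\min\Big\{1,\frac{(c+\eta-T_w)_+}{\eta}\Big\},
$$
and let $\mathcal G$ collect the $g_{w,c}$ with $(w,c)$ admissible. Every member satisfies $g_{w,c}\ge\mathbb I\{T_w\le c\}$ and $q(g_{w,c})\le\alpha-\eta$.

**(b) Classification rule.** PoolDetect pools the human passages with simulated LLM passages. Fix an integer $K$. Draw $k$ uniformly from $\{0,\dots,K-1\}$, and draw $\boldsymbol Y^1,\boldsymbol Y^2,\dots$ independently from $q$. Put
$$
S_k(g)=\sum_{\boldsymbol x\in\mathcal H}g(\boldsymbol x)+\sum_{l=1}^k\big[g(\boldsymbol Y^l)-q(g)\big].
$$
The probability of declaring a new passage human is the amount by which it raises the best pooled score:
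$$
\psi(\boldsymbol X;\mathcal H)=\mathbb E_{k,\boldsymbol Y}\Big[\sup_{g\in\mathcal G}\{S_k(g)+g(\boldsymbol X)\}-\sup_{g\in\mathcal G}S_k(g)\Big]\in[0,1].\tag{1}
$$
A single draw of $k$ and the simulated passages suffices to carry out the decision.

**(c) Choosing the pool size.** The integer $K$ must be so large that no witness overfits $K$ LLM passages. The relevant quantity is
$$
R_K=\mathbb E\sup_{w\in\mathcal W,\,|c|\le c_0}\Big|\frac1K\sum_{l=1}^Kg_{w,c}(\boldsymbol Y^l)-q(g_{w,c})\Big|.
$$

**Theorem 1 (Uniform law).** *For every LLM $q$, every $L$ and every $K\ge d$,*
$$
R_K\le C\Big(\sqrt{\frac dK\log\frac K{d\eta\sigma}}+\frac{d\tau}K\Big).
$$

Accordingly, for a large absolute constant $C_1$, we take
$$
K=\Big\lceil C_1d\Big(\frac1{\eta^2}\log\frac1{\eta\sigma}+\frac\tau\eta\Big)\Big\rceil.\tag{2}
$$

*An analytical example.* The following sketch, made precise in Appendix A.5, shows where $\log^*L$ comes from. Take two tokens and the witnesses $\mathbb I\{z\ge\log\theta\}$ with $\theta\in(0.6,0.7)$. If the LLM gives token 1 probability $u\in(0.6,0.7)$ throughout a block, that block counts toward $M_w$ exactly when $\theta\le u$.

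The LLM can therefore bisect the range of $\theta$. It keeps the half that counts the block if the block's centered sum was negative, and the other half otherwise. The surviving witnesses see only negative blocks, so they mistake the passage for human text.

A second, independent passage can run such a search inside *every* interval that might survive the first. A third can do so inside every possible outcome of the second, and so on. Each stage exponentiates the number of searches. Thus $L$ tokens allow order $\log^*L$ stages, and one witness is fooled by most of them.

**(d) Statistical guarantees.** We begin with the upper bound.

**Theorem 2 (FNR and TNR).** *Let $B=Cd\{\eta^{-1}\log(1/(\eta\sigma))+\tau\}$. For every LLM, the rule (1)–(2) has level $\alpha$. For every $N$, every sequence of passages $\boldsymbol x^1,\dots,\boldsymbol x^N$ and every admissible $(w,c)$,*
$$
\sum_{i=1}^N\big[1-\psi(\boldsymbol x^i;\boldsymbol x^1,\dots,\boldsymbol x^{i-1})\big]\le\sum_{i=1}^N\mathbb I\{T_w(\boldsymbol x^i)>c\}+B.\tag{3}
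$$
*If the rule is trained on a prefix of $\mathcal H$ whose length is uniform on $\{0,\dots,n\}$, then for every $p$ its TNR is at least $\mathrm{TNR}^*(p)-B/(n+1)$.*

For the lower bounds, fix $1/|\mathcal V|<u_0<u_1<1$. Call a binary class *windowed* if its members vanish outside $[\log u_0,\log u_1]$. Say that it *contains $r$ ladders of height $m$* if there are points $z_{k,b}$, for $k\le r$ and $b\le m$, such that each $a\in\{1,\dots,m\}^r$ has a witness $w_a$ with
$$w_a(z_{k,b})=\mathbb I\{b\ge a_k\}.$$
The basic example is the class of step functions
$$
\mathcal W_d=\Big\{z\mapsto\sum_{k=1}^d\mathbb I\{\theta_k<e^z\le t_k\}:\ \theta_k\in[t_{k-1},t_k)\Big\},\qquad t_k=u_0+\frac kd(u_1-u_0).
$$
It has VC dimension $d$ and contains $d$ ladders of every height. Below, $\kappa>0$ and the integer $m_0$ depend only on $\alpha,\sigma,u_0,u_1$.

**Theorem 3 (All detectors).** *Suppose a windowed class contains $r$ ladders of height $m$, where $\min\{m,L\}\ge m_0$ and $r\le2^{L/8}$. Then there is an LLM $q$ such that, for all $n\ge0$,*
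$$
\mathrm{Reg}_n(q)\ge\frac14\min\Big\{1,\frac{\kappa r\log^*\min\{m,L\}}{n+1}\Big\}.
$$

A *single-witness rule* selects $\widehat w\in\mathcal W$ and $\widehat c$, possibly at random, and declares a passage human when $T_{\widehat w}\le\widehat c$. We require that $q(T_{\widehat w}\le\widehat c)\le\alpha$ or that $\widehat c=\Phi^{-1}(\alpha)$.

**Theorem 4 (Single-witness rules).** *Let $\mathcal W=\mathcal W_d$, $L\ge m_0$ and $d\le2^{L/8}$. There is an LLM such that, for every $n$ and every single-witness rule, some $p$ gives*
$$
\mathrm{TNR}^*(p)-\mathrm{TNR}\ge\frac14\min\Big\{1,\frac{\kappa d\log L}{n+1}\Big\}.
$$

**Corollary 5 (Minimax rate).** *Fix $\alpha,\eta,\sigma,u_0,u_1$. For $L\ge m_0$, $d\le2^{L/8}$ and $n\ge0$,*
$$
\sup_{\mathcal W}\sup_q\mathrm{Reg}_n(q)\asymp\min\Big\{1,\frac{d\log^*L}{n+1}\Big\},
$$
*where $\mathcal W$ ranges over $[0,1]$-valued classes of pseudo-dimension at most $d$.*

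**Corollary 6 (Trichotomy).** *Fix $\alpha,\eta,\sigma$, the vocabulary and a windowed class. Let $n^*(L)$ be the least $n$ with $\sup_q\mathrm{Reg}_n(q)\le1/5$. As $L\to\infty$:*

1. *If the Littlestone dimension is finite, then $n^*(L)=O(1)$.*
2. *If it is infinite and the VC dimension is finite, then $n^*(L)=\Theta(\log^*L)$.*
3. *If the VC dimension is infinite, then $n^*(L)=2^{\Theta(L)}$.*

Four comments help to interpret these results.

- Theorems 1 and 2 need no mixing, variance stabilization, eigenvalue or margin condition. Their proofs use only that $z_t(v)$ is a fixed function of $(X_{<t},v)$, so they also hold for witnesses of any other feature of the context and token.
- The benchmark is close to the oracle of Zhou et al. (2025) whenever their normal approximation is accurate. If $\Delta=\sup_c|q(T_w\le c)-\Phi(c)|$ is less than $\alpha-\eta$, then $(w,\Phi^{-1}(\alpha-\eta-\Delta)-\eta)$ is admissible.
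- Theorem 3 shows that Theorem 1 has no version free of $L$. Still, $\log^*L\le3$ for $L\le10^6$, so the upper bound is practically independent of length.
- The dimension condition cannot be relaxed to the Donsker property. Nondecreasing $[0,1]$-valued witnesses form a Donsker class, yet they require $\Omega(\sqrt L)$ passages for a worst-case LLM (Appendix A.8).

## 4 Conclusion

For white-box detection with a fixed slack and variance floor, the worst-case sample complexity of competing with a $d$-dimensional witness class is of order $d\log^*L$, once $L$ is large and $d\le2^{L/8}$. Independence between passages compensates for almost all of the dependence within them. For step-function witnesses, reaching this rate requires going beyond a single learned witness.

## Appendix A Proofs

### A.1 Notations

The set of passages is finite, so no measurability issues arise. To a passage $\boldsymbol x$ attach the probability measure
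$$
\mu_{\boldsymbol x}=\frac1{2L}\sum_{t=1}^L\Big(\delta_{z_t(x_t)}+\sum_vq_t(v\mid x_{<t})\,\delta_{z_t(v)}\Big),
$$
and let $\mu=\mathbb E_{\boldsymbol Y\sim q}\,\mu_{\boldsymbol Y}$. Write $\nu|f|=\int|f|\,d\nu$. For $w,w'\in\mathcal W$ and $f=w-w'$, we have $M_f=M_w-M_{w'}$ and
$$
|M_f|\le2L\mu_{\boldsymbol x}|f|,\qquad V_f\le2L\mu_{\boldsymbol x}|f|,\qquad|V_w-V_{w'}|\le4L\mu_{\boldsymbol x}|f|.\tag{4}
$$
The last bound follows from $\operatorname{Var}w-\operatorname{Var}w'=\operatorname{Cov}(f,w+w')$.

### A.2 Preparatory results

We use three published facts.

**(P1)** (Haussler, 1995.) For any probability measure $\nu$ and $\varepsilon\le1$, an $\varepsilon$-separated subset of $\mathcal W$ in $L^1(\nu)$ has at most $e(d+1)(2e/\varepsilon)^d$ elements. Hence $\mathcal W$ contains an $\varepsilon$-net of size at most $(30/\varepsilon)^d$.

**(P2)** (Littlestone, 1988.) Every nonempty binary class $\mathcal U$ of finite Littlestone dimension has a binary predictor $e_{\mathcal U}$ such that, for each $z$, the class $\{w\in\mathcal U:w(z)\ne e_{\mathcal U}(z)\}$ has smaller Littlestone dimension. The empty class has dimension $-1$.

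**(P3)** (Shelah and Hodges; see Alon et al., 2019, Theorem 3.) A class of Littlestone dimension at least $2^m$ contains one ladder of height $m$.

The first lemma says that two witnesses which are very close on average are far apart on only $O(d)$ passages. The bound does not depend on the scale. Its proof uses a large ghost sample, as in Komlós et al. (1992).

**Lemma 1.** *If $\rho\le\min\{d/K,1/120\}$, then*
$$
\mathbb E\sup_{\mu|w-w'|\le\rho^3}\#\{l\le K:\mu_{\boldsymbol Y^l}|w-w'|>\rho\}\le19d.
$$

*Proof.* For each pair in the supremum, put $h(\boldsymbol x)=\min\{1,\mu_{\boldsymbol x}|w-w'|/\rho\}$. Then $q(h)\le\rho^2$, and the count is at most $\sum_lh(\boldsymbol Y^l)$. Let $s=\lceil1/\rho\rceil$ and $\theta=\log s-1$. We have $s\le2/\rho$ and $\theta\ge\frac12\log(1/\rho)\ge1$.

Draw a $K\times s$ array of independent LLM passages, and mark one uniformly chosen entry in each row. Let $\Sigma_1(h)$ and $\Sigma_0(h)$ be the sums of $h$ over the marked and unmarked entries. Jensen's inequality over the unmarked entries gives
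$$
\theta\,\mathbb E\sup_h\Sigma_1(h)\le Ks\rho^2+\mathbb E\sup_h\{\theta\Sigma_1(h)-\Sigma_0(h)\},
$$
and $Ks\rho^2\le2d$.

Condition on the array. Apply (P1) with $\varepsilon=\rho^3/4$ to the average of its $Ks$ measures $\mu_{\boldsymbol x}$. Replacing $w,w'$ by net points changes the values of $h$ on the array by at most $2Ks\varepsilon/\rho\le d$ in total. So it changes $\theta\Sigma_1-\Sigma_0$ by at most $\theta d$. At most $(120/\rho^3)^{2d}\le\rho^{-8d}$ functions remain.

Fix one of them, and consider a row with values $h_1,\dots,h_s$ and sum $H$. Averaging over the mark gives
$$
\frac1s\sum_ie^{(\theta+1)h_i-H}=\frac{e^{-H}}s\sum_is^{h_i}\le e^{-H}(1+H)\le1.
$$
The marks are independent, so $\mathbb E\exp(\theta\Sigma_1-\Sigma_0)\le1$. The expected maximum over the remaining functions is therefore at most $8d\log(1/\rho)$. Altogether,
$$\theta\,\mathbb E\sup_h\Sigma_1(h)\le2d+\theta d+8d\log(1/\rho)\le19\theta d.\qquad\square$$

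**Lemma 2.** *Let $\mathcal F$ be a finite set of differences of witnesses, and let $\rho\ge1/L$. Then*
$$
\mathbb E\max_{f\in\mathcal F}\sum_{l=1}^K|M_f(\boldsymbol Y^l)|\,\mathbb I\{\mu_{\boldsymbol Y^l}|f|\le2\rho\}\le2\sqrt{L\rho}\,(2K+\log|\mathcal F|).
$$

*Proof.* Let $\lambda=1/(2\sqrt{L\rho})\le1/2$. The increments of $M_f$ are at most $2$ in absolute value. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb E\exp(\pm\lambda M_f-\lambda^2V_f)\le1$.

On the event in the indicator, (4) gives $\lambda^2V_f\le1$. Each summand $U$ therefore satisfies $\mathbb Ee^{\lambda U}\le1+2e\le e^2$. By independence across passages, the expected maximum is at most $\lambda^{-1}\log(|\mathcal F|e^{2K})$. $\square$

The next lemma is needed only to replace $L$ by $\min\{L,D\}$.

**Lemma 3.** *If $D<\infty$, $1/L\le\rho\le1$ and $\boldsymbol Y\sim q$, then*
$$
\mathbb E\max_{\mu_{\boldsymbol Y}|w-w'|\le\rho}|M_{w-w'}(\boldsymbol Y)|\le CD\sqrt{L\rho\log(8/\rho)}.
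$$

*Proof.* At each step draw a second token $Y_t'$, independently from the same conditional distribution as $Y_t$. It does not affect the later text. Write $Z_t=z_t(Y_t)$ and $Z_t'=z_t(Y_t')$, which gives $2L$ ordered *positions*. For a sequence $f=(f_t)$ of $\{0,\pm1\}$-valued functions, put
$$
G(f)=\sum_t[f_t(Z_t)-f_t(Z_t')],\qquad Q(f)=\sum_t\big[|f_t(Z_t)|+|f_t(Z_t')|\big].
$$
If $f$ is predictable, the increments of $G$ are conditionally symmetric. Since $\cosh y\le e^{y^2/2}$,
$$
\mathbb E\exp\{\lambda G(f)-\lambda^2Q(f)\}\le1\quad\text{for all }\lambda>0.\tag{5}
$$

A list of at most $D$ positions, lying in distinct steps, defines a predictable sequence of predictors. Start with $\mathcal U=\mathcal W$ and predict with $e_{\mathcal U}$. After a step containing a listed position with feature $z$, replace $\mathcal U$ by $\{w\in\mathcal U:w(z)\ne e_{\mathcal U}(z)\}$. Set $e_\emptyset=0$. Give each list of length $k$ the weight $(D+1)^{-1}(2L)^{-k}$. These weights sum to at most one.

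Given the data, a witness $w$ and an integer $m\le L$, build a random list as follows. In the steps after the last update, find the positions where the current predictor disagrees with $w$. If there are fewer than $m$, stop. Otherwise append a uniform choice among the first $m$, and repeat. Call the resulting sequence of predictors $e^{w,m}$.

The witness $w$ always remains in $\mathcal U$, so (P2) allows at most $D$ updates. Each update ends a phase with at most $m+1$ errors, and the last phase has fewer than $m$. Hence
$$Q(e^{w,m}-w)\le3Dm.$$
A list of length $k$ has probability at most $m^{-k}$, so the log-ratio of its probability to its weight is at most $D\log(4L/m)$.

Let $e,e'$ be two conditionally independent such sequences, with parameters at least $m$. Apply the Donsker–Varadhan inequality given the data, then Jensen's inequality and (5). This yields $\mathbb EG(e-e')\le\lambda\,\mathbb EQ(e-e')+2D\log(4L/m)/\lambda$. Optimizing $\lambda$ gives
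$$
\mathbb EG(e-e')\le\sqrt{8D\log(4L/m)\,\mathbb EQ(e-e')}.\tag{6}
$$

Now let $w,w'$ be functions of $\boldsymbol Y$ attaining the maximum, ordered so that $M_{w-w'}\ge0$. Conditioning on $\boldsymbol Y$ shows that $\mathbb EM_{w-w'}=\mathbb EG(w-w')$ and $\mathbb EQ(w-w')\le2L\rho$. Let $m_1$ be the power of two in $(L\rho/2,L\rho]$, and telescope along
$$
w,\ e^{w,1},\ e^{w,2},\ e^{w,4},\dots,e^{w,m_1},\ e^{w',m_1},\dots,e^{w',1},\ w'.
$$
Each end link contributes at most $3D$. A link between parameters $m$ and $2m$ has $Q\le9Dm$, and the middle link has $\mathbb EQ\le10Dm_1$. By (6), the total is at most $6D+CD\sum_m\sqrt{m\log(4L/m)}$, where $m$ runs over powers of two up to $m_1$. This is at most $CD\sqrt{L\rho\log(8/\rho)}$. $\square$

### A.3 Proof of Theorem 1

Let $\Lambda=(c_0+1)/(\sigma^2\eta)\le3/(\sigma\eta)^3$. The function $g_{w,c}$ is $\Lambda$-Lipschitz in each of $M_w/\sqrt L$, $V_w/L$ and $c$. For the second variable, this uses that $|T_w|\le c_0+1$ wherever $g_{w,c}$ is not locally constant.

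**Step 1: a tower of scales.** Define
$$a_0=8\Lambda K/d,\qquad a_{j+1}=e^{a_j},\qquad\rho_j=a_j^{-8}.$$
Let $J$ be the first $j$ with $\rho_j\le1/L$ or $a_j\ge D$. Then $J+1\le\tau$.

Using (P1), choose a $\rho_j^3$-net $\mathcal N_j\subseteq\mathcal W$ in $L^1(\mu)$, and let $\pi_jw$ be a nearest net point to $w$. These nets are deterministic. Call a passage $\boldsymbol x$ *good for $w$* if $\mu_{\boldsymbol x}|w-\pi_jw|\le\rho_j$ for all $j\le J$. Applying Lemma 1 at each scale gives
$$
\mathbb E\sup_w\#\{l\le K:\boldsymbol Y^l\text{ is not good for }w\}\le19d\tau.\tag{7}
$$

**Step 2: chaining on good passages.** Write
$$w-\pi_0w=\sum_{j<J}f_j+(w-\pi_Jw),\qquad f_j=\pi_{j+1}w-\pi_jw.$$
On a good passage, $\mu_{\boldsymbol x}|f_j|\le2\rho_j$. The number of possible $f_j$ has logarithm at most $2d\log(30/\rho_{j+1}^3)\le50Ka_j$. For $j<J$ we have $\rho_j>1/L$, so Lemma 2 gives
$$
\mathbb E\sup_w\sum_{l\text{ good}}\frac{|M_{f_j}(\boldsymbol Y^l)|}{\sqrt L}\le104Ka_j^{-3}.
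$$

There are two cases for the remainder $w-\pi_Jw$. If $\rho_J\le1/L$, then (4) gives $|M_{w-\pi_Jw}|/\sqrt L\le2a_J^{-4}$ on each good passage. Otherwise $D\le a_J$, and Lemma 3 bounds the expected supremum for each passage by $CD\sqrt{\rho_J\log(8/\rho_J)}\le Ca_J^{-2}$.

On good passages, (4) also gives $|V_w-V_{\pi_0w}|/L\le4\rho_0$. Since $\sum_ja_j^{-2}\le2a_0^{-2}$, these bounds and (7) imply
$$
\mathbb E\sup_{w,c}\sum_{l=1}^K|g_{w,c}-g_{\pi_0w,c}|(\boldsymbol Y^l)\le19d\tau+C\Lambda Ka_0^{-2}\le Cd\tau.\tag{8}
$$

**Step 3: the coarsest net.** By Jensen's inequality, (8) also gives $\sup_{w,c}|q(g_{w,c})-q(g_{\pi_0w,c})|\le Cd\tau/K$. Rounding $c$ to a grid of spacing $d/(\Lambda K)$ changes $g_{w,c}$ by at most $d/K$.

Up to an error $Cd\tau/K$, the supremum in $R_K$ thus runs over finitely many $[0,1]$-valued functions. Their number has logarithm at most $Cd\log(K/(d\eta\sigma))$. Hoeffding's maximal inequality completes the proof. $\square$

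### A.4 Proof of Theorem 2

With $K$ as in (2) and $C_1$ large, Theorem 1 gives $R_K\le\eta$. Write $\xi_k(g)=\sum_{l\le k}[g(\boldsymbol Y^l)-q(g)]$. Jensen's inequality gives $\mathbb E\sup_g\xi_k(g)\le KR_K\le\eta K$ for all $k\le K$.

To bound the FNR, fix $\mathcal H$ and let $\boldsymbol Y^{k+1}$ play the role of the test passage. Since $q(g)\le\alpha-\eta$, we have $S_k(g)+g(\boldsymbol Y^{k+1})\le S_{k+1}(g)+\alpha-\eta$. The average over $k$ telescopes:
$$
q(\psi(\cdot\,;\mathcal H))\le\alpha-\eta+\frac1K\,\mathbb E\big[\sup_gS_K(g)-\sup_gS_0(g)\big]\le\alpha-\eta+R_K\le\alpha.
$$

Along a stream, (1) telescopes over the human passages:
$$
\sum_{i=1}^N\psi(\boldsymbol x^i;\boldsymbol x^{<i})
=\mathbb E\Big[\sup_g\Big\{\sum_ig(\boldsymbol x^i)+\xi_k(g)\Big\}-\sup_g\xi_k(g)\Big]
\ge\sup_g\sum_ig(\boldsymbol x^i)-\eta K.
$$
Every admissible test is dominated by a member of $\mathcal G$, and $\eta K\le B$. This proves (3). For the last claim, apply (3) to $n+1$ independent passages from $p$, take expectations and divide by $n+1$. $\square$

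### A.5 Proof of Theorem 3

Throughout, $m_0$ is taken sufficiently large.

**Step 1: probes.** To *probe* a point $z$ in the window, the LLM gives token 1 probability $u=e^z$ and divides the rest equally among the other tokens. Each of those has probability below $u_0$, because $u_0>1/|\mathcal V|$. The probe therefore adds $w(z)(\mathbb I\{X_t=1\}-u)$ to $M_w$. A deterministic token, or a fair choice between two tokens, adds zero for every witness.

For a block of $\ell$ probes at one point, let $\xi$ be the centered count of token 1, and let $\xi^-=\max\{-\xi,0\}$. We have $u_0(1-u_1)\ell\le\mathbb E\xi^2\le\ell/4$ and $\mathbb E\xi^4\le3\ell^2$. Hölder's inequality gives
$$
\mathbb E\xi^-=\tfrac12\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{2(\mathbb E\xi^4)^{1/2}}\ge\beta\sqrt\ell,\tag{9}
$$
where $\beta>0$ depends only on the window.

**Step 2: the LLM.** Choose an integer $A$ with $\beta\sqrt{Au_0}\ge4(c_0+4)$. Put
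$$L'=\lfloor u_0L/4\rfloor\ge u_0L/8,\qquad N_1=1,\qquad N_{j+1}=N_j2^{AN_j}.$$
Since $AN_{j+1}\le\exp(\exp(AN_j))$, the largest $j$ with $N_{j+1}\le\min\{m,L'\}$ is at least $\frac13\log^*\min\{m,L\}$. Let $J$ be the largest power of two not exceeding that $j$. Also round $r$ down to a power of two. Together, these roundings lose at most a factor of four in $rJ$.

For $j\le J+1$, divide $\{1,\dots,N_{J+1}\}$ into $N_j$ equal intervals, called *cells of level $j$*. The LLM generates a passage in three stages, then fills the remaining positions deterministically.

1. It uses fair choices to select a uniform *topic* $(k,j)$, with $k\le r$ and $j\le J$. This takes at most $L/4$ tokens.
2. It searches each cell of level $j$ in turn, by $AN_j$ rounds of bisection. In a round, let $b$ be the last element of the lower half of the current interval. The LLM probes $z_{k,b}$ for $\ell_j=\lfloor L'/(AN_j^2)\rfloor$ tokens. It keeps the lower half if $\xi<0$, and the upper half otherwise. The search ends in a cell of level $j+1$, called the *winner*.
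3. It probes $z_{1,m}$ for $\lfloor L/2\rfloor$ tokens.

The second stage takes at most $L'$ tokens. Since $AN_j^2\le N_{j+1}\le L'$, we have $\ell_j\ge L'/(2AN_j^2)$.

Fix a topic $(k,j)$ and a cell $I$ of level $j$. We claim that, given this topic, with probability at least $7/8$,
$$
M_{w_a}\le-c_0\sqrt L\quad\text{for every }a\text{ with }a_k\text{ in the winner of }I.\tag{10}
$$
For such $a$, a block in the search of $I$ has witness value one exactly when $\xi<0$. That search therefore contributes $-\sum\xi^-$. By (9), the conditional means of the terms $\xi^-$ sum to at least
$$\beta AN_j\sqrt{\ell_j}\ge\beta\sqrt{AL'/2}\ge(c_0+4)\sqrt L.$$
Their centered sum is a martingale with second moment at most $L/4$.

All other probes have witness values determined by $I$. The value is one in higher cells and in the third stage, and zero in lower cells. Their total is another martingale with second moment at most $L/4$. By Chebyshev's inequality, both martingales are at most $2\sqrt L$ in absolute value with probability at least $7/8$. This proves (10).

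**Step 3: one witness for many passages.** For each topic, independently draw a passage $\boldsymbol x^{k,j}$ from $q$ conditioned on that topic. Let $I_{k,1}$ be the only cell of level one, and let $I_{k,j+1}$ be the winner of $I_{k,j}$ in $\boldsymbol x^{k,j}$. These cells are nested. Let $a_k$ be the single element of $I_{k,J+1}$.

The cell $I_{k,j}$ depends only on passages of lower level, so it is independent of $\boldsymbol x^{k,j}$. By (10) and (F3), each $\boldsymbol x^{k,j}$ satisfies $T_{w_a}\le-c_0$ with probability at least $7/8$.

Also fix a passage $\boldsymbol x^0$ in the support of $q$ whose third stage never contains token 1. For every $a$,
$$M_{w_a}(\boldsymbol x^0)\le L'-u_0\lfloor L/2\rfloor\le-c_0\sqrt L.$$

**Step 4: the human distribution.** For $\varepsilon\in(0,1]$, define the random distribution
$$
p=(1-\varepsilon)\delta_{\boldsymbol x^0}+\frac\varepsilon{rJ}\sum_{k,j}\delta_{\boldsymbol x^{k,j}}.
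$$
By Step 3 and (F1), $\mathbb E\,\mathrm{TNR}^*(p)\ge1-\varepsilon/8$.

Take any detector of level $\alpha$. Generate its data by first drawing mixture labels, independently of the passages. A given label $(k,j)$ occurs in the training set with probability at most $n\varepsilon/(rJ)$. When it does not occur, $\boldsymbol x^{k,j}$ is independent of $\mathcal H$. Hence
$$
\mathbb E\,\psi(\boldsymbol x^{k,j};\mathcal H)\le\frac{n\varepsilon}{rJ}+\mathbb E\,q\big(\psi(\cdot\,;\mathcal H)\mid\text{topic }(k,j)\big).
$$
Topics are uniform under $q$, so the last term averages to at most $\alpha$. The regret, averaged over $p$, is therefore at least
$$\varepsilon\Big(\frac78-\alpha-\frac{n\varepsilon}{rJ}\Big).$$
With $\varepsilon=\min\{1,rJ/(8(n+1))\}$, this is at least $\varepsilon/4$. $\square$

### A.6 Proof of Theorem 4

Let $r$ be the largest power of two at most $d$, and let $s$ be the largest even integer at most $\frac14\log_2L$. List the subsets of $\{1,\dots,s\}$ of size $s/2$ as $A_1,\dots,A_m$. Then $m\le L^{1/4}$. Choose points
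$$\log t_{k-1}<z_{k,1}<\dots<z_{k,m}=\log t_k.$$
On these points, every member of $\mathcal W_d$ agrees with some $w_a$.

The LLM selects a uniform topic $k\le r$. It then probes each of $z_{k,1},\dots,z_{k,m}$ for $\lfloor L^{3/4}/2\rfloor$ tokens, and finishes deterministically. If $\xi_b$ is the centered count of block $b$, then $M_{w_a}=\sum_{b\ge a_k}\xi_b$.

Let $h=c_0\sqrt L+1$. For large $L$, the possible values of each $\xi_b$ have unit spacing and extend beyond $\pm(2h+2)$. Choosing them in the order $b=m,\dots,1$, we can place every partial sum within one of $-h$ or of $h$, as we wish. By (F3), there are distinct passages $\boldsymbol x^{k,i}$, for $k\le r$ and $i\le s$, such that
$$
T_{w_a}(\boldsymbol x^{k,i})\le-c_0\ \text{ if }i\in A_{a_k},\qquad T_{w_a}(\boldsymbol x^{k,i})\ge c_0\ \text{ otherwise}.
$$
Likewise, some passage $\boldsymbol x^0$ has $T_{w_a}\le-c_0$ for all $a$.

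Draw $a_1,\dots,a_r$ independently and uniformly. Let $p$ put mass $1-\varepsilon$ on $\boldsymbol x^0$ and spread mass $\varepsilon$ uniformly over the $rs/2$ passages $\boldsymbol x^{k,i}$ with $i\in A_{a_k}$. By (F1), $\mathrm{TNR}^*(p)=1$.

A single-witness rule has $\widehat c<c_0$, by (F2) or because $\Phi^{-1}(\alpha)\le0$. It therefore accepts at most $s/2$ of the passages $\boldsymbol x^{k,i}$ in each topic. Given $\mathcal H$, the set $A_{a_k}$ is uniform among those containing the observed indices. Each unobserved passage thus lies in the support of $p$ with conditional probability at most $1/2$.

In expectation, the rule accepts at most $n\varepsilon+rs/4$ of the $rs/2$ passages. Its average regret is at least $\varepsilon(1/2-2n\varepsilon/(rs))$. With $\varepsilon=\min\{1,rs/(8(n+1))\}$, this is at least $\varepsilon/4$. $\square$

### A.7 Proofs of Corollaries 5 and 6

Corollary 5 follows from Theorem 2, together with Theorem 3 applied to $\mathcal W_d$ with $r=d$ and $m=L$.

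In Corollary 6, Theorem 2 gives the upper bounds in the first two cases, since the VC dimension never exceeds the Littlestone dimension. If the Littlestone dimension is infinite, (P3) supplies a ladder of height $L$. Theorem 3 then gives $n^*(L)+1\ge\kappa\log^*L$.

If the VC dimension is infinite, a large enough shattered set supplies $\lfloor2^{L/8}\rfloor$ ladders of height $m_0$, so $n^*(L)=2^{\Omega(L)}$. Conversely, each LLM uses at most $|\mathcal V|^{L+1}$ feature values. Restricting the class to those values and applying Theorem 2 gives $n^*(L)=2^{O(L)}$. $\square$

### A.8 Monotone witness functions

Keep the notation of Appendix A.5, and let $L$ be large. Let $r$ be the largest power of two at most $\beta L'/((c_0+4)\sqrt L)$, so that $r\asymp\sqrt L$. Choose points $z_{k,b}$ in the window, for $k\le r$ and $b\le2^{L'}$, increasing in lexicographic order. The witnesses
$$w_a(z)=\frac1r\sum_{k=1}^r\mathbb I\{z\ge z_{k,a_k}\}$$
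are nondecreasing and vanish below the window.

The LLM selects a uniform topic $k$ and bisects ladder $k$ for $L'$ rounds of one token each. Draw one passage per topic, and let $a_k$ be its winner. As in the proof of (10), each passage satisfies
$$
M_{w_a}=\frac{k-1}r\sum\xi-\frac1r\sum\xi^-\le4\sqrt L-\frac{\beta L'}r\le-c_0\sqrt L
$$
with probability at least $7/8$. Step 4 of Appendix A.5, with $\varepsilon=1$ and $r$ topics, gives $\mathrm{Reg}_n(q)\ge1/4$ for all $n\le r/8$. $\square$

## Appendix B Limitations

All results assume that $q$ is the true generating distribution, and they compare against a benchmark with slack $\eta$ and variance floor $\sigma$. PoolDetect is randomized. It requires the values $q(g)$ and optimization over $\mathcal G$. We make no claim about its running time and report no experiments.

The lower bounds use constructed LLMs and human distributions, and the constant $m_0$ is very large. They identify the best possible general guarantee and do not describe typical text. Corollary 6 determines the growth in $L$ for each windowed class, but leaves open the exact class-dependent factor in front of $\log^*L$.
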